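# Capturing Functions of Few Variables by Erasing Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeVore's Paris notes show that a $C^s$ function on $[0,1]^N$ depending on $k$ unknown coordinates can be recovered to accuracy $O(m^{-s})$ from $C(k)m^k\log^2N$ point values chosen in advance. We give a shorter proof, which also lowers the query bound by a factor $2k$. It sets blocks of coordinates to zero and discards every block for which nothing changes. An independent last section gives an elementary proof of the other recovery theorem in the notes, on ridge functions.

## 1 Capturing functions in high dimensions

### 1.1 The problem

Let $\Omega:=[0,1]^N$ and $\Lambda:=\{1,\dots,N\}$. We wish to recover from point values a function
$$f(x)=g(x_J),\qquad x_J:=(x_j)_{j\in J},\qquad \#J=k<N, \tag{1.1}$$
when neither $J\subset\Lambda$ nor $g\in C^s([0,1]^k)$ is known. As in the notes [1], $|g|_{C^s}$ is the largest uniform norm of a derivative of order at most $s$. For non-integer $s$ it also includes the Hölder constants of the top derivatives. Constants may depend on $s$ and on the fixed number $k$, and $\|\cdot\|$ is the uniform norm.

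The notes start from a family $\mathcal A$ of partitions of $\Lambda$, each into $k$ possibly empty *cells*.

**Partition Assumption:** *For every $J\subset\Lambda$ with $k$ elements,*

*(i) some partition puts the elements of $J$ in different cells;*

*(ii) each $j\notin J$ lies in a cell, of some partition, that misses $J$.*

Fix an integer $m\ge1$ and put $h:=1/m$. The principal result of the notes, [1, Theorem 5.2], gives a non-adaptive algorithm that uses at most
$$2k^2(m+1)^k(\#\mathcal A)^2 \tag{1.2}$$
values of $f$ and returns $\hat f$ with $\|f-\hat f\|\le C|g|_{C^s}h^s$. Sections 2 and 3.2 contain a complete proof of this guarantee, with a simpler algorithm, for every $s>0$ and every such family $\mathcal A$.

### 1.2 Earlier arguments

The method of [1] was developed by DeVore, Petrova and Wojtaszczyk [2]. Wojtaszczyk [3] later removed one factor $\log N$ from the non-adaptive bound, a refinement that we do not pursue.

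For Boolean functions, the problem is known as learning juntas. Damaschke characterized the sufficient query sets by graph connectivity [4] and gave efficient algorithms using coarsenings of the function [5]. The shortest route we know in that literature is due to Bshouty and Costa [6]. It has two stages: first flip one coordinate at a time, then reduce the dimension by hashing, as in Abasi, Bshouty and Mazzawi [7]. Hash collisions can conceal relevant variables, so the bad hash functions must be detected by counting. Our argument has one stage, in which every test is conclusive.

Its ingredients are familiar. The base points come from [1]. Discarding all blocks that test negative is the classical decoder of group testing [8], a subject which Foucart [9] connected to the present problem for increasing functions. Testing whether a function depends on a block is standard in junta testing [10]. Coordinatewise products of two families of points, as used below, appear in [7] for monotone formulas. What we observe is that these devices combine with no monotonicity assumption. Our descriptions of [2–5] rest on recollection, abstracts and the account in [6], rather than on their full texts.

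## 2 Interpolation on a grid

We first recall what one would do if $J$ were known. Let $r:=\lceil s\rceil$. For $u\in C[0,1]$, define $Iu$ on each interval $[ih,(i+1)h]$ by Lagrange interpolation at $\min(r,m)+1$ consecutive nodes of $\{0,h,\dots,1\}$ that include both endpoints. The operator $I$ preserves constants. By rescaling, its norm is at most a number $\lambda$ depending only on $s$. Moreover,
$$\|u-Iu\|\le C|u|_{C^s}h^s .$$
For $m\ge r$ this follows by subtracting a local Taylor polynomial. For $m<r$ it follows from $\|u\|\le|u|_{C^s}$ and $h>1/r$.

Let $I_j$ denote $I$ acting in the variable $x_j$, and put
$$I_V:=\prod_{j\in V}I_j,\qquad \Gamma:=\{0,h,\dots,1\}^N .$$
If $u$ depends only on $x_V$, then $I_Vu$ is determined by the values of $u$ on $\Gamma$, and
$$I_Wu=I_Vu\quad(W\supset V),\qquad \|I_Vu\|\le\lambda^{\#V}\max_\Gamma|u|. \tag{2.1}$$
For $f$ as in (1.1), applying the factors of $I_J$ one at a time gives
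$$\|f-I_Jf\|\le\lambda^{k-1}\sum_{j\in J}\|f-I_jf\|\le C|g|_{C^s}h^s. \tag{2.2}$$
We shall compute $I_Jf$ exactly, without being told $J$.

## 3 Recovering functions of few variables

For $B\subset\Lambda$, let $x^B$ be the point obtained from $x$ by setting the coordinates in $B$ to zero. We say that $B$ has been *erased*.

### 3.1 One variable

The idea can be seen when $f(x)=g(x_j)$. Compare $f(P)$ with $f(P^B)$ at the diagonal points $P=(ih,\dots,ih)$. If $j\notin B$, nothing changes. If $j\in B$ and nothing changes, then $g$ is constant at the nodes, and $j$ is not needed. So a block that produces no change can always be discarded. If the blocks are the $2\lceil\log_2N\rceil$ sets obtained by prescribing one binary digit of $j-1$, then no coordinate other than $j$ survives.

### 3.2 The case of $k$ variables

In general we need a set of *base points* $\mathcal P\subset\Gamma$ and a family $\mathcal B$ of *blocks* $B\subset\Lambda$ with two properties.

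**Projection Property:** *For every $x\in\Gamma$ and every set of at most $k$ coordinates, some $P\in\mathcal P$ agrees with $x$ in these coordinates.*

**Covering Property:** *For every $J$ with $k$ elements, the blocks that miss $J$ cover $\Lambda\setminus J$.*

The Partition Assumption supplies both. Let $\mathcal P$ consist of the points of $\Gamma$ that are constant on each cell of some partition in $\mathcal A$, and let $\mathcal B$ consist of all the cells. Then (i) gives the Projection Property, and (ii) is the Covering Property.

We ask for $f(P)$ and $f(P^B)$ for all $P\in\mathcal P$ and $B\in\mathcal B$. Call a block $B$ *silent* if
$$f(P^B)=f(P)\qquad\text{for all }P\in\mathcal P .$$
Let $Z$ be the union of the silent blocks, and let $V:=\Lambda\setminus Z$.

**Lemma 3.1** *We have $V\subset J$, and $f(x^Z)=f(x)$ for every $x\in\Gamma$.*

**Proof:** Blocks that miss $J$ are silent and cover $\Lambda\setminus J$, so $V\subset J$. Given $x\in\Gamma$, choose $P\in\mathcal P$ agreeing with $x$ on $J$. For any block $B$, the points $x^B$ and $P^B$ also agree on $J$. Hence, if $B$ is silent,
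$$f(x^B)=f(P^B)=f(P)=f(x).$$
Since $x^B$ is again in $\Gamma$, we can erase the silent blocks one after another without changing the value of $f$. $\square$

The function $f_0(x):=f(x^Z)$ depends only on $x_V$, and we already know its values on $\Gamma$. Indeed, $\#V\le k$, so each $x\in\Gamma$ agrees on $V$ with a base point $P$, and then $f_0(x)=f_0(P)=f(P)$. We return
$$\hat f:=I_Vf_0 .$$

**Theorem 3.2** *If $f$ has the form (1.1), this non-adaptive algorithm returns $\hat f=I_Jf$, and*
$$\|f-\hat f\|\le C|g|_{C^s}h^s. \tag{3.1}$$
*It uses at most $\#\mathcal P\,(1+\#\mathcal B)$ values of $f$. When $\mathcal P$ and $\mathcal B$ come from a family $\mathcal A$ satisfying the Partition Assumption, it uses at most*
$$k(m+1)^k(\#\mathcal A)^2. \tag{3.2}$$

**Proof:** By the lemma, $f_0$ and $f$ are functions of $x_J$ that agree on $\Gamma$. Thus $\hat f=I_Vf_0=I_Jf_0=I_Jf$, and (2.2) gives (3.1).

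The first count is immediate. For the second, put $n:=\#\mathcal A$, so that $\#\mathcal P\le(m+1)^kn$. Erasing a cell of a base point's own partition gives another base point. So at most $\#\mathcal P\,(1+k(n-1))\le kn\,\#\mathcal P$ points are used. $\square$

**Remarks:**

1. This completes the proof. It needs none of the admissible pairs, useful pairs, intersections $J_{P,P'}$ or visible coordinates of [1]. It also needs no separate error estimate for coordinates of $J$ that go undetected.

2. The same decoding rule works with exactly the query points of [1]. Besides the base points, these are the points $P\pm h\chi_{A\cap B}\in\Gamma$, where $A$ is a cell of the partition defining $P$ and $B\in\mathcal B$. Call $B$ silent if none of its shifts changes $f(P)$. As before, $V\subset J$. Suppose that $j\in J$ lies in a silent block $B$ and that $x,\,x+he_j\in\Gamma$. Take a partition separating $J$, its cell $A\ni j$, and one of its base points $P$ agreeing with $x$ on $J$. Then
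$$f(x+he_j)=f(P+h\chi_{A\cap B})=f(P)=f(x).$$
So $f|_\Gamma$ is independent of each coordinate in $Z$. Lemma 3.1 and (3.1) follow.

### 3.3 Approximate dependence on $k$ variables

The queries $f(P)$ and $f(P^B)$ also suffice when $f$ is only close to a function of the form (1.1). Give each coordinate the score
$$d_j:=\min_{B\in\mathcal B,\ B\ni j}\ \max_{P\in\mathcal P}|f(P)-f(P^B)| ,$$
and let $V$ consist of $k$ coordinates with the largest scores. For each grid value of $x_V$, select a base point $P$ with these coordinates. Let $\hat f$ be the result of applying $I_V$ to the selected values $f(P)$.

**Theorem 3.3** *If $\|f-F\|\le\epsilon$ for some $F(x)=g(x_J)$ as in (1.1), then*
$$\|f-\hat f\|\le C(\epsilon+|g|_{C^s}h^s).$$
*The algorithm does not need to know $\epsilon$.*

**Proof:** The Covering Property gives $d_j\le2\epsilon$ for $j\notin J$. So at most $k$ scores exceed $2\epsilon$, and therefore $d_j\le2\epsilon$ for $j\notin V$.

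For each $j\in J\setminus V$ choose a block attaining $d_j$, and let $Z$ be the union of these blocks. By the Projection Property, erasing one of them changes $F$ by at most $4\epsilon$ anywhere on $\Gamma$. Hence $F_0(x):=F(x^Z)$ is within $4k\epsilon$ of $F$ on $\Gamma$.

Since $F_0$ depends only on $x_{J\cap V}$, we have $I_JF_0=I_VF_0$, and the selected data are within $(4k+1)\epsilon$ of the grid values of $F_0$. By (2.1),
$$\|I_JF-\hat f\|\le\|I_J(F-F_0)\|+\|I_VF_0-\hat f\|\le(8k+1)\lambda^k\epsilon .$$
Now apply (2.2) to $F$ and use $\|f-F\|\le\epsilon$. $\square$

## 4 Constructing the partitions

For completeness we include the usual random construction, as in [1]. The case $k=1$ was handled in Section 3.1, so let $k\ge2$. Draw $n:=\lceil2ke^k\ln N\rceil$ partitions, placing each coordinate independently and uniformly in one of $k$ cells.

One partition satisfies (i) for a given $J$ with probability $k!/k^k\ge e^{-k}$. It satisfies (ii) for given $J$ and $j$ with probability $(1-1/k)^k\ge1/4$. So the Partition Assumption fails with probability at most
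$$N^k\exp(-ne^{-k})+N^{k+1}e^{-n/4}\le N^{-k}+N^{1-2k}<1 .$$
For a successful draw, (3.2) is at most $C(k)(m+1)^k\log^2N$.

## 5 A second model class: ridge functions

The notes end with a separate result, [1, Theorem 7.2], developed further in [11]. It concerns
$$f(x)=g(a\cdot x),\qquad g\in C^s[0,1],\quad s>1,$$
where $a$ is a probability vector in $\mathbb R^N$, $N\ge2$. The proof there quotes two theorems on Bernoulli matrices: instance optimality and a mapping property.

We keep the diagonal sampling, bisection and difference quotients of [1], but move along indicator vectors of cells. One counting lemma then replaces both quoted theorems, and all queries stay inside $\Omega$. The lemma is a version of the expander argument of Berinde, Gilbert, Indyk, Karloff and Strauss [12], combined with a familiar use of nonnegativity.

Fix $1\le\ell\le N$ and let $d:=16\lceil\log_2(3N)\rceil$. We use $d$ partitions of $\Lambda$ into $200\ell$ cells each. Cells of different partitions are counted separately.

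**Expansion Property:** *Every $S\subset\Lambda$ with $\#S\le2\ell$ meets at least $\frac{15}{16}d\,\#S$ cells.*

To see that such partitions exist, draw them at random. Fix $S$ of size $p\le2\ell$ and reveal its $dp$ placements in turn. Each lands in an already occupied cell with conditional probability at most $1/100$. With $t:=dp/16$, the property fails for $S$ with probability at most
$$\binom{16t}{t}100^{-t}\le(16e/100)^t\le2^{-t}\le(3N)^{-p}.$$
The sum over all nonempty $S$ is at most $\sum_{p\ge1}3^{-p}<1$.

Write $z(B):=\sum_{j\in B}z_j$, and let $\sigma_\ell(a)$ be the sum of all but the $\ell$ largest entries of $a$.

**Lemma 5.1** *For probability vectors $a$ and $b$,*
$$\|a-b\|_{\ell_1}\le4\sigma_\ell(a)+\frac4d\sum_B|a(B)-b(B)|,$$
*where the sum is over all cells.*

**Proof:** Put $z:=a-b$, relabel so that $|z_1|\ge\dots\ge|z_N|$, and let $T:=\{1,\dots,\ell\}$. Let $c_j$ count the cells containing both $j$ and some $i\in T$ with $i<j$. In each cell meeting $T$, bound $|z(B)|$ below by the modulus of the first entry minus the moduli of the others. Summing gives
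$$\sum_B|z(B)|\ge d\sum_{j\in T}|z_j|-2\sum_jc_j|z_j|. \tag{5.1}$$

If $S$ is an initial segment of $T$, or contains $T$, then it meets at most $d\,\#S-\sum_{j\in S}c_j$ cells. When $\#S\le2\ell$, expansion therefore gives $\sum_{j\in S}c_j\le d\,\#S/16$. For $p>\ell$, the set $\{1,\dots,p\}$ is covered by at most $p/\ell$ such sets containing $T$. Hence $\sum_{j\le p}c_j\le dp/8$ for every $p$. Summation by parts yields $\sum_jc_j|z_j|\le\frac d8\|z\|_{\ell_1}$.

Finally, $\sum_jz_j=0$ and $z_j^+\le a_j$. Together with (5.1), these give
$$\|z\|_{\ell_1}=2\sum_jz_j^+\le2\sigma_\ell(a)+2\sum_{j\in T}|z_j|\le2\sigma_\ell(a)+\frac2d\sum_B|z(B)|+\frac12\|z\|_{\ell_1}.\qquad\square$$

We can sample $g$ directly, since $g(t)=f(t\mathbf 1)$ with $\mathbf 1:=(1,\dots,1)$. First compute $\hat g:=Ig$. Put $\beta:=\min(s-1,1)$ and choose a grid interval on which the chord of $g$ is steepest. Bisect it, always keeping the steeper half, until it is an interval $[t,t+\delta]$ with $\delta^\beta\le h^{2s}$. The slope $D$ of the final chord is at least as large in modulus as that of every grid chord. For each cell compute
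$$y_B:=\frac{f(t\mathbf 1+\delta\chi_B)-g(t)}{\delta D},$$
taking $y_B:=0$ if $D=0$. Let $\hat a$ minimize $\sum_B|y_B-b(B)|$ over probability vectors $b$, which is a linear program. We return $\hat f(x):=\hat g(\hat a\cdot x)$.

**Theorem 5.2** *This algorithm uses at most $C_s(m+\ell\log N)$ values of $f$, and*
$$\|f-\hat f\|\le C_s|g|_{C^s}\big(h^s+\sigma_\ell(a)\big).$$

**Proof:** There are $m+1$ nodes, at most $C_s\log(2m)$ bisections and $200\ell d$ cells, which gives the count. By homogeneity we may assume $|g|_{C^s}=1$.

**Case 1:** $|D|\le h^s$. All nodal values of $g$ are within $h^s$ of $g(0)$. By Section 2, both $\hat g$ and $g$ are uniformly within $C_sh^s$ of $g(0)$. The estimate follows whatever $\hat a$ is.

**Case 2:** $|D|>h^s$. By the mean value theorem, $y_B=a(B)g'(\xi)/D$ and $D=g'(\xi')$ for some $\xi,\xi'\in[t,t+\delta]$. Thus
$$|y_B-a(B)|\le a(B)\,\delta^\beta/|D|\le a(B)h^s .$$
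Since $\sum_Ba(B)=d$, the choice of $\hat a$ gives $\sum_B|a(B)-\hat a(B)|\le2dh^s$. Using $\|g'\|\le1$ and Lemma 5.1, we obtain
$$\|f-\hat f\|\le\|a-\hat a\|_{\ell_1}+\|g-\hat g\|\le4\sigma_\ell(a)+C_sh^s.\qquad\square$$

**Remark:** Let $0<q<1$ and $M:=\|a\|_{\ell_q}$. Entries of $a$ beyond the $\ell$ largest are at most $M\ell^{-1/q}$, so
$$\sigma_\ell(a)\le(M\ell^{-1/q})^{1-q}M^q=M\ell^{1-1/q}.$$
Taking $\ell:=\min(N,\lceil m^{s/(1/q-1)}\rceil)$ gives error at most $C_s|g|_{C^s}(1+M)h^s$ from at most $C_s(m+m^{s/(1/q-1)}\log N)$ queries. This is [1, Theorem 7.2] under the normalization $|g|_{C^s}=1$ used there. The notes prove only the case $s=2$ and print the query exponent for that case; for general $s$ we read its numerator as $s$.
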